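# A SHORT CONVERGENCE PROOF FOR DERIVATIVE-FREE INEXACT RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Bueno, Friedlander, Martínez, and Sobral for their derivative-free inexact restoration method: limit points are feasible, satisfy the approximate gradient projection (AGP) condition, and are KKT points under the constant positive linear dependence condition. The hypotheses are those of the original paper, namely a bounded polytope, successful restoration, smooth data, and a stopping estimate for the inner solver that is uniform over the subproblems. The proof rests on one telescoping inequality and one projection. The feasibility and KKT assertions are also proved without the stopping estimate, and an example shows that the AGP assertion can fail without it.

**Key words.** inexact restoration, derivative-free optimization, global convergence, sequential optimality conditions

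**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

The subject of this paper is the minimization of a function whose gradient cannot be computed, under constraints whose gradients can. Inexact restoration (IR) methods [12, 9] alternate between reducing infeasibility and reducing the objective function on a linearization of the constraints. Bueno, Friedlander, Martínez, and Sobral [7] assigned the second task to the generating set search (GSS) method of Kolda, Lewis, and Torczon [10]. Their main result [7, Theorem 4.2] says that limit points are feasible, satisfy the AGP condition, and are KKT points under the constant positive linear dependence (CPLD) condition. It supposes a bounded polytope, successful restoration, smooth data, and a stopping estimate discussed below. Later work on IR has supplied complexity bounds [8, 6], stronger optimality conditions for a modified optimization phase [3], and a general merit function framework [5].

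The main difficulty is to show that the infeasibility and the steps tend to zero. The merit function changes with the penalty parameter, and its required decrease does not involve the step. In [7] the merit function is rescaled, using a lower bound on the penalty parameter, and four series are shown to converge, each by means of the previous one. Infeasibility and steps are also treated in separate theorems in [6]. Optimality is obtained in [7] from a chain of projection estimates and a theorem of [1].

We replace the four series with the single inequality (4.3). Once a constant has been added to the objective function, the sum of that function and a fixed multiple of the merit function decreases by an amount that controls infeasibility and step together. One projection then gives both the AGP condition and the approximate multipliers. The only outside tools are elementary facts about projections and Carathéodory's theorem.

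Several ingredients are known. Shifting the objective function to make the merit function monotone in its parameter is a device used by Bellavia, Krejić, Morini, and Rebegoldi [4, (3.26)–(3.27)] for a stochastic trust-region IR method, and by Li and Milz [11, Lemma 3.1] for a feasible-direction method. In those methods an accepted step reduces the merit function by a multiple of the squared radius or the squared step. The acceptance test of [7] lacks such a term, and adding the objective function to the merit function is what makes up for it. Lemma 4.1 condenses the reasoning of [7, Lemmas 4.1 and 4.2], and Lemma 2.1 is the usual CPLD argument [14, 2, 1]. Both are proved here.

One hypothesis needs comment. Just before their theorem, the authors of [7] state an estimate for the point returned by GSS and suppose that its constant is bounded over all subproblems [7, (4.18) and the next sentence]. This supposition is not among their numbered assumptions, but their proof uses it, and we list it explicitly in Theorem 4.2. If it is not counted as a hypothesis, the AGP assertion is false (Example 5.1). The feasibility and KKT assertions remain true, and we prove them from the definition of GSS (Theorem 5.1).

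Section 2 collects the definitions, and section 3 states the algorithm. The convergence theorem is proved in section 4. Section 5, which that proof does not use, examines the stopping estimate. Section 6 contains closing comments.

**Notation.** Norms are Euclidean, and $P_D$ is the projection onto a closed convex set $D$.

The columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$.

The slack of the inequality $a_j^Tx\le b_j$ at $x$ is $b_j-a_j^Tx$.

## 2. Preliminary background.

The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{2.1}$$

where $\Omega=\{x\in\mathbb R^n\mid a_j^Tx\le b_j,\ j=1,\dots,p\}$ is bounded, the $a_j$ are nonzero, and $h=(h_1,\dots,h_m)$ is continuously differentiable near $\Omega$.

We use two standard facts about a polyhedron $D$.

- **(P1)** $P_D$ is nonexpansive.
- **(P2)** A point $z\in D$ equals $P_D(u)$ if and only if $u-z$ is a linear combination of the normals of the equalities plus a nonnegative combination of the outward normals of the inequalities active at $z$.

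The linearization of the feasible set at $y$ is

$$C(y)=\{x\mid \nabla h(y)^T(x-y)=0,\ \ a_j^Tx\le\max\{b_j,a_j^Ty\}\text{ for all } j\}.$$

For $y\in\Omega$ this is $\{x\in\Omega\mid\nabla h(y)^T(x-y)=0\}$. A feasible point $x^*$ satisfies the *AGP condition* [13] if, for some sequence $y^k\to x^*$,

$$P_{C(y^k)}(y^k-\nabla f(y^k))-y^k\to0. \tag{2.2}$$

This is the form AGP($\infty$). Deleting the inequalities whose slack at $y^k$ is at least a fixed $\eta>0$ gives the form AGP($\eta$). The two are equivalent by (P2), since those inequalities hold strictly near $y^k$.

Given a feasible point $x^*$, let $A^*=\{j\mid a_j^Tx^*=b_j\}$ and

$$N(y)=\Big\{\nabla h(y)\lambda+\sum_{j\in A^*}\nu_ja_j\ \Big|\ \lambda\in\mathbb R^m,\ \nu\ge0\Big\}.$$

The *KKT conditions* say that $-\nabla f(x^*)\in N(x^*)$. The *CPLD condition* [14] at $x^*$ requires the following for all $I\subseteq\{1,\dots,m\}$ and $J\subseteq A^*$. If

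$$\sum_{i\in I}\lambda_i\nabla h_i(x^*)+\sum_{j\in J}\nu_ja_j=0\quad\text{for some }(\lambda,\nu)\ne0\text{ with }\nu\ge0, \tag{2.3}$$

then the vectors $\nabla h_i(y)$, $i\in I$, and $a_j$, $j\in J$, are linearly dependent for all $y$ near $x^*$.

**LEMMA 2.1.** *Suppose that CPLD holds at $x^*$. If $y^k\to x^*$, $w^k\in N(y^k)$, and $w^k\to w$, then $w\in N(x^*)$.*

*Proof.* By Carathéodory's theorem for cones, $w^k=\sum_{i\in I}\lambda_i^k\nabla h_i(y^k)+\sum_{j\in J}\nu^k_ja_j$, where $J\subseteq A^*$, $\nu^k\ge0$, and the vectors involved are linearly independent. Pass to a subsequence on which $I$ and $J$ are constant. If the coefficients were unbounded, dividing by their norm and taking a subsequential limit would give (2.3), and CPLD would contradict the independence. So the coefficients have a limit point, and it represents $w$ as an element of $N(x^*)$. ∎

## 3. IR algorithm.

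The merit function is

$$\Phi(x,\theta)=\theta f(x)+(1-\theta)\|h(x)\|=\|h(x)\|+\theta\,\big(f(x)-\|h(x)\|\big). \tag{3.1}$$

The following is Algorithm 1 of [7], written with the abbreviations $\sigma$, $\delta_k$, and $e_k$.

**ALGORITHM 1.** *The data are $r\in[0,1)$, $\beta>0$, $\bar\mu\ge\gamma>0$, $1<\alpha_l\le\alpha_u$, $x^0\in\Omega$, and $\theta_0\in(0,1)$. Put $\sigma=(1-r)/2$. For $k=0,1,\dots$, perform these steps.*

**Step 1.** *Restoration.* Obtain $y^k\in\Omega$ with

$$\|h(y^k)\|\le r\|h(x^k)\|,\qquad\|y^k-x^k\|\le\beta\|h(x^k)\|. \tag{3.2}$$

Write $\delta_k=\|h(x^k)\|-\|h(y^k)\|$ and $e_k=f(y^k)-f(x^k)+\delta_k$.

**Step 2.** *Penalty parameter.* If

$$\Phi(y^k,\theta)\le\Phi(x^k,\theta)-\sigma\delta_k \tag{3.3}$$

holds for $\theta=\theta_k$, keep $\theta_{k+1}=\theta_k$. Otherwise take $\theta_{k+1}=(1-\sigma)\delta_k/e_k$.

**Step 3.** *Optimization.* Start with any $\mu\in[\gamma,\bar\mu]$.

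**Step 3.1.** Obtain $d$ with $y^k+d\in C(y^k)$ and

$$f(y^k+d)+\mu\|d\|^2\le f(y^k). \tag{3.4}$$

**Step 3.2.** If

$$\Phi(y^k+d,\theta_{k+1})\le\Phi(x^k,\theta_{k+1})-\sigma\delta_k, \tag{3.5}$$

end the iteration with $d^k=d$, $\mu_k=\mu$, and $x^{k+1}=y^k+d^k$. Otherwise replace $\mu$ with a number in $[\alpha_l\mu,\alpha_u\mu]$ and return to Step 3.1.

## 4. Convergence.

The assumptions carry the same numbers as in [7].

*Assumption* A1. Step 1 can be carried out for every $k$.

*Assumption* A2. The function $f$ is Lipschitz on $\Omega$ with constant $L_f$.

*Assumption* A3. For some $L_h>0$, we have $\|h(y+d)\|\le\|h(y)\|+L_h\|d\|^2$ whenever $y\in\Omega$ and $y+d\in C(y)$.

By (3.2), $\delta_k\ge(1-r)\|h(x^k)\|\ge0$. By (3.2) and A2, $f(y^k)-f(x^k)\le L_f\beta\|h(x^k)\|$. Hence

$$e_k\le K\delta_k,\qquad\text{where } K=1+\frac{L_f\beta}{1-r}. \tag{4.1}$$

**LEMMA 4.1.** *Under* A1–A3, *every iteration is well defined, $\{\theta_k\}$ is positive and nonincreasing, and $\{\mu_k\}$ is bounded.*

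*Proof.* Let $\bar\theta=\min\{\theta_0,(1-\sigma)/K\}$, and suppose inductively that $\bar\theta\le\theta_k<1$. By (3.1), condition (3.3) reads $\theta e_k\le(1-\sigma)\delta_k$. If it fails at $\theta_k$, then $e_k>0$ and Step 2 lowers $\theta$ to the value that gives equality, which is at least $\bar\theta$ by (4.1). Thus $\bar\theta\le\theta_{k+1}\le\theta_k$, and (3.3) holds at $\theta_{k+1}$.

By (3.4) and A3,

$$\Phi(y^k+d,\theta_{k+1})-\Phi(y^k,\theta_{k+1})\le(L_h-\bar\theta\mu)\|d\|^2.$$

So (3.3) implies (3.5) as soon as $\mu\ge L_h/\bar\theta$. Therefore Step 3 ends, with $\mu_k\le\max\{\bar\mu,\alpha_uL_h/\bar\theta\}$. ∎

**THEOREM 4.1.** *Under* A1–A3, *the sequences $h(x^k)$, $y^k-x^k$, and $d^k$ tend to zero. In particular, every limit point of $\{x^k\}$ is feasible.*

*Proof.* The conditions in Algorithm 1 are unchanged when a constant is added to $f$. Since $\Omega$ is compact, we may therefore suppose that $f\ge\|h\|$ on $\Omega$. By (3.1), $\Phi(x,\theta)$ is then nonnegative and nondecreasing in $\theta$, so (3.5) and $\theta_{k+1}\le\theta_k$ give

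$$\sigma\delta_k\le\Phi(x^k,\theta_k)-\Phi(x^{k+1},\theta_{k+1}). \tag{4.2}$$

Put $V_k=f(x^k)+(K/\sigma)\,\Phi(x^k,\theta_k)\ge0$. Using first (3.4) with $\mu_k\ge\gamma$, and then (4.1) and (4.2), we get

$$\delta_k+\gamma\|d^k\|^2\ \le\ f(x^k)-f(x^{k+1})+e_k\ \le\ V_k-V_{k+1}. \tag{4.3}$$

The left-hand sides are nonnegative and sum to at most $V_0$, so $\delta_k\to0$ and $d^k\to0$. Hence $\|h(x^k)\|\le\delta_k/(1-r)\to0$, and $y^k-x^k\to0$ by (3.2). ∎

Optimality depends on how $d$ is chosen in Step 3.1.

*Assumption* A4. The point $y^k+d$ in Step 3.1 is the output of GSS for minimizing $f(x)+\mu\|x-y^k\|^2$ over $C(y^k)$, with a stopping tolerance $\Delta_k>0$, and $\Delta_k\to0$.

*Assumption* A5. The gradient $\nabla f$ exists and is Lipschitz continuous near $\Omega$.

Let $F_k(x)=f(x)+\mu_k\|x-y^k\|^2$. For a fixed $\eta\in(0,\infty]$, let $D_k$ be obtained from $C(y^k)$ by deleting the inequalities whose slack at $x^{k+1}$ exceeds $\eta$. The *stopping estimate* supposed in [7] is

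$$\|P_{D_k}(x^{k+1}-\nabla F_k(x^{k+1}))-x^{k+1}\|\le c\,\Delta_k,\quad\text{with } c\text{ independent of } k. \tag{4.4}$$

We can now prove the main theorem of [7].

**THEOREM 4.2.** *Suppose that* A1–A5 *and* (4.4) *hold, and let $x^*$ be a limit point of the sequence $\{x^k\}$ of Algorithm* 1. *Then $x^*$ is a feasible AGP point. If CPLD holds at $x^*$, it is a KKT point.*

*Proof.* By Theorem 4.1, $x^*$ is feasible, and we may restrict $k$ to a subsequence on which $y^k\to x^*$ and $x^{k+1}\to x^*$. Put

$$u^k=x^{k+1}-\nabla f(x^{k+1})-2\mu_kd^k,\qquad z^k=P_{D_k}(u^k).$$

Since $\{\mu_k\}$ is bounded and $d^k\to0$, we have $u^k\to x^*-\nabla f(x^*)$. By (4.4), $z^k\to x^*$.

The inequalities deleted in forming $D_k$ have slack greater than $\eta$ at $x^{k+1}$, so $z^k$ satisfies them for large $k$. Then $z^k\in C(y^k)\subseteq D_k$, and hence $z^k=P_{C(y^k)}(u^k)$. By (P1),

$$\|P_{C(y^k)}(y^k-\nabla f(y^k))-y^k\|\le\|y^k-\nabla f(y^k)-u^k\|+\|z^k-y^k\|\to0,$$

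which is the AGP condition.

For large $k$, the inequalities active at $z^k$ are active at $x^*$, so $u^k-z^k\in N(y^k)$ by (P2). These vectors tend to $-\nabla f(x^*)$. Under CPLD, Lemma 2.1 gives $-\nabla f(x^*)\in N(x^*)$. ∎

## 5. The stopping estimate.

We now determine what remains of Theorem 4.2 when (4.4) is removed. This requires the definition of GSS; see [10] and [7, section 2].

GSS has fixed positive parameters $\ell_{\min}\le\ell_{\max}$, $\varepsilon_{\max}$, $\kappa$, and $\tau<1$, and a nonnegative forcing function $\rho(t)=o(t)$. Suppose that it is minimizing $F$ over $C(y^k)$, with current point $x$ and step size $t$. Call the index $j$ *nearby* if the hyperplane $\{x'\mid a_j^Tx'=b_j\}$ is within distance $\min\{\varepsilon_{\max},\ell_{\max}t\}$ of $x$. GSS selects a finite set $G$ that generates the cone

$$T=\{v\mid\nabla h(y^k)^Tv=0,\ \ a_j^Tv\le0\text{ for all nearby } j\},$$

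with $G$ empty if $T=\{0\}$. The generators have lengths in $[\ell_{\min},\ell_{\max}]$ and obey the angle condition

$$\max_{v\in G}\frac{u^Tv}{\|v\|}\ge\kappa\|P_T(u)\|\quad\text{whenever } P_T(u)\ne0. \tag{5.1}$$

If $\ell_{\max}t\le\varepsilon_{\max}$, all the points $x+tv$ with $v\in G$ are feasible.

GSS tries these directions, and optionally others, looking for a feasible point that reduces $F$ by more than $\rho(t)$. If the search fails, it replaces $t$ with $\tau t$, and it stops if the new step size is below the tolerance.

Let $t_k$, $T_k$, and $G_k$ be the data of the last search in the run that returns $x^{k+1}$. Then $t_k<\Delta_k/\tau\to0$, and for large $k$,

$$F_k(x^{k+1}+t_kv)\ge F_k(x^{k+1})-\rho(t_k)\quad\text{for all } v\in G_k. \tag{5.2}$$

The next proof applies the mean value argument of [10] to the fixed vector $\nabla f(x^*)$.

**THEOREM 5.1.** *Under* A1–A5 *alone, every limit point $x^*$ of $\{x^k\}$ is feasible. If CPLD holds at $x^*$, then $x^*$ satisfies the KKT and AGP conditions.*

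*Proof.* Feasibility is given by Theorem 4.1. Restrict $k$ to a subsequence on which $y^k\to x^*$ and $x^{k+1}\to x^*$, and put $g=\nabla f(x^*)$. For $v\in G_k$, (5.2) and the mean value theorem give a point $\xi$ between $x^{k+1}$ and $x^{k+1}+t_kv$ with $\nabla F_k(\xi)^Tv\ge-\rho(t_k)/t_k$. Hence

$$\frac{-g^Tv}{\|v\|}\le\|\nabla f(\xi)-g\|+2\mu_k\|\xi-y^k\|+\frac{\rho(t_k)}{\ell_{\min}t_k}.$$

The right-hand side tends to zero uniformly in $v$, so $P_{T_k}(-g)\to0$ by (5.1).

For large $k$, all nearby indices lie in $A^*$, so $-g-P_{T_k}(-g)\in N(y^k)$ by (P2). Under CPLD, Lemma 2.1 gives $-g\in N(x^*)$. By (P2), the constant sequence at $x^*$ then satisfies (2.2). ∎

A failed search thus controls the projection onto the cone $T_k$. In (4.4) the projection is onto $D_k$, which also allows movement toward nearby faces. The difference matters when the tangent space becomes almost parallel to a face of $\Omega$. The following example is modeled on the constraints $x_1x_2=0$, $x_1\ge0$, which are familiar from comparisons of sequential optimality conditions; cf. [1].

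**EXAMPLE 5.1.** *Assumptions* A1–A5 *without* (4.4) *do not imply that limit points satisfy AGP.* Take

$$f(x)=-x_2,\qquad h(x)=(x_1+x_3)x_2,\qquad\Omega=[0,3]^3.$$

Since $f$ is linear and $h$ is quadratic, A2, A3, and A5 hold. Let $r=1/2$, $\beta=1$, $\Delta_k=2^{-k-2}$, and $x^0=(\Delta_0,1,\Delta_0)$. Run GSS from $y^k$ with initial step size $1/2$, unit generators, $\varepsilon_{\max}=1/2$, $\kappa=1/\sqrt2$, and no optional directions.

Suppose that $x^k=(\Delta_k,1,\Delta_k)$. The point $y^k=(\Delta_k/2,1,\Delta_k/2)$ satisfies (3.2), and $\nabla h(y^k)=(1,\Delta_k,1)$. Every search has $t\ge\Delta_k$, so the nearby inequalities at $y^k$ are exactly $x_1\ge0$ and $x_3\ge0$. (This is also true if distances are measured within the tangent plane.) The cone $T$ is therefore generated by the unit vectors $v^1,v^2$ along $(\Delta_k,-1,0)$ and $(0,-1,\Delta_k)$.

These generators satisfy (5.1). Indeed, let $q=P_T(u)=s_1v^1+s_2v^2\ne0$ with $s_1,s_2\ge0$. Since $(v^1)^Tv^2\ge0$, we have $s_1+s_2\le\sqrt2\|q\|$, and so

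$$\|q\|^2=u^Tq\le\sqrt2\,\|q\|\max_i u^Tv^i.$$

Both directions increase $f$ and the regularization term. Every search therefore fails, and GSS returns $d=0$. This step passes (3.5) because (3.3) holds at $\theta_{k+1}$. Thus $x^{k+1}=(\Delta_{k+1},1,\Delta_{k+1})$. By induction, A1 and A4 hold, and $x^k\to x^*=(0,1,0)$.

Now let $y\to x^*$ in any manner, and put $\hat y=(0,2y_2,0)$. Eventually $\hat y\in\Omega$, and

$$\nabla h(y)^T(\hat y-y)=-y_2y_1+(y_1+y_3)y_2-y_2y_3=0,$$

so $\hat y\in C(y)$. Both $\hat y$ and $y-\nabla f(y)$ tend to $(0,2,0)$, and hence so does $P_{C(y)}(y-\nabla f(y))$. The norm of the residual in (2.2) tends to $1$, so $x^*$ is not an AGP point. ∎

## 6. Final remarks.

Inequality (4.1) serves twice in the analysis: it bounds the penalty parameter from below, and it fixes the weight of the merit function in $V_k$. The lower bound on the penalty parameter is needed only to control the regularization parameter and plays no part in (4.3).

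The proofs also use less than was assumed. In A5, continuity of $\nabla f$ is enough. In Theorem 4.2, A4 and (4.4) enter only through the fact that the left-hand side of (4.4) tends to zero. The theorem therefore holds for every inner solver that meets the conditions of Step 3.1 and has this property.
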